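# A Sharp Accuracy Threshold for Decentralized Learning in Near-Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately agents that know only their own utilities can learn an equilibrium with polynomial communication. The game has $N$ agents, $K\ge2$ actions per agent and utilities in $[0,1]$, and it lies within distance $\delta$ of a potential game. Decentralized fictitious play (DFP) is known to approach the potential level of the worst $N\delta$-Nash equilibrium. We show that, for fixed $K$, the threshold for the constant in front of $\delta$ is $1-1/K$. A modified DFP stops at a $((1-1/K)\delta+\epsilon)$-Nash equilibrium after polynomially many steps and bits, on time-varying networks that are connected over windows of bounded length. Conversely, for fixed $c<1-1/K$ and $0<\delta\le1/16$, every randomized protocol needs $2^{\Omega(N^{1/4})}$ bits in the worst case to reach a $c\delta$-Nash equilibrium, even on the complete network. The same bound holds for reaching the potential level of the worst such equilibrium, measured by a suitable closest potential.

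## I. Introduction

In a potential game, a single function records what any agent gains by changing its action [2]. Simple learning rules find equilibria because they climb this function. When utilities are estimated or perturbed, the potential records the gains only up to an error $\delta$. Candogan, Ozdaglar and Parrilo [3] analyzed fictitious play in such near-potential games.

Aydın, Arefizadeh and Eksin [1] extended the analysis to decentralized fictitious play (DFP) [4], where agents hear only from their neighbors in a time-varying network. They showed that the empirical frequencies approach the set $C_{N\delta}$ of profiles whose potential is at least that of the worst $N\delta$-Nash equilibrium (NE). We ask how far the factor $N$ can be lowered if the agents may change both their learning rule and their messages. With unlimited communication the factor is $0$, since agents can exchange their utility tables. With polynomial communication, a natural guess is $1$. Indeed, an $\epsilon$-maximizer of the potential is a $(\delta+\epsilon)$-NE, which is the standard guarantee for $\alpha$-potential games [5].

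We show that the threshold is $1-1/K$ for games with $K$ actions per agent and utilities in $[0,1]$. Suppose the network is connected over bounded windows and the agents know $\delta$, $N$ and the window length. Then a variant of DFP, in which agents update only when their regret is large, stops at a $((1-1/K)\delta+\epsilon)$-NE with polynomial communication (Theorem 1). For fixed $K$, fixed $c<1-1/K$ and $0<\delta\le1/16$, no protocol reaches a $c\delta$-NE in all such games with fewer than $2^{\Omega(N^{1/4})}$ bits (Theorem 2). The bound also holds for the weaker target $C_{c\delta}$, defined by a closest potential that we specify. The same construction shows that in general games, improving on uniform play by any constant takes $2^{\Omega(N^{1/4})}$ payoff queries (Corollary 1).

Communication lower bounds for learning dynamics were developed by Hart and Mansour [6]. Babichenko and Rubinstein [7] proved that an approximate NE requires $2^{\Omega(N)}$ bits. After rescaling, this covers near-potential games when $c$ is below a small unspecified constant. The exponential query bound of [10] has the same restriction. Our exponent is smaller, but our bound holds all the way to the threshold. The lower bounds for exact potential games in [8], [9] concern pure or exact equilibria. Deligkas et al. [11] proved that a $c$-NE of a two-action graphical game is PPAD-hard to find for every $c<1/2$. Deng et al. [12] amplify computational hardness in a different regime, with constantly many players. To our knowledge, no communication or query lower bound with a fixed number of actions was known beyond $1/2$. Remark 1 explains the obstacle at that value.

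Our proofs use several existing ideas. Regularized potentials are standard in the study of smooth fictitious play [17]. As in [7], we hide a path, apply a lifting theorem [13], and reward agents for announcing private data. The path has verifiable indices, as in [14], and the announcements use superimposed codes [16]. Our staggered thresholds resemble the purification gadget of [11], and our dyadic rounding is related to private interior-point algorithms [15]. We combine these into a game that remains hard although an equilibrium may encode several labels at once.

## II. Near-Potential Games

A game $\Gamma$ has $N\ge2$ agents, a common action set $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and utilities $u_i:\mathcal A^N\to\mathbb R$. A mixed profile $\sigma=(\sigma_i)_i$ is a product distribution. Functions on $\mathcal A^N$ extend to mixed profiles by expectation. We write $e_k$ for the point mass on action $k$ and $\|\cdot\|$ for the Euclidean norm.

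**Definition 1 (Near-potential game [3]).** A function $u:\mathcal A^N\to\mathbb R$ is a *$\delta$-potential* of $\Gamma$ if
$$\big|\,[u_i(k,a_{-i})-u_i(a)]-[u(k,a_{-i})-u(a)]\,\big|\le\delta \tag{1}$$
for all $i$, $k$ and $a$. The game is *$\delta$-near-potential* if it has a $\delta$-potential. The least such $\delta$ is its *distance* from the potential games, and a function attaining it is a *closest potential*.

**Definition 2 (Approximate equilibria).** The *regret* of agent $i$ at $\sigma$ is $\max_k u_i(k,\sigma_{-i})-u_i(\sigma)$. The set $\Delta_\epsilon$ of *$\epsilon$-NE* consists of the profiles at which every regret is at most $\epsilon$. We put
$$C_\epsilon(u)=\Big\{\sigma:\ u(\sigma)\ge\min_{\sigma'\in\Delta_\epsilon}u(\sigma')\Big\}.$$

Both sets grow with $\epsilon$, and $\Delta_\epsilon\subseteq C_\epsilon(u)$. Corollary 1 of [1] states that DFP approaches $C_{N\delta}(u)$, and its proof applies to every $\delta$-potential $u$.

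## III. Gated Decentralized Fictitious Play

At step $t$, agents send messages along the edges of a directed graph $\mathcal G_t$. We use the connectivity conditions of [1] in the following form.

**Assumption 1.** There is a strongly connected graph on the agents, each edge of which appears in $\mathcal G_t$ at least once in any $T_B$ consecutive steps.

As in DFP, agent $i$ holds a frequency $f_{i,t}$ and a copy $\upsilon^i_{j,t}$ of the frequency of each other agent $j$. We make three changes. An agent updates only if its estimated regret exceeds a gate $\tau$. It uses a constant step $\alpha$. It also keeps the most recent copy that it has received, in place of an average of copies.

All frequencies start at the uniform distribution. The *history* of an agent is the list of best responses used in its updates, and it determines the agent's frequency.

**Algorithm 1: Gated DFP for agent $i$.** For $t=0,1,2,\dots$:

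1. Send all stored histories to the current neighbors. For each $j$, keep the longest history of $j$ seen so far, and compute $\upsilon^i_{j,t}$ from it.
2. Choose an action $k$ that maximizes $u_i(k,\upsilon^i_{-i,t})$.
3. If $u_i(k,\upsilon^i_{-i,t})-u_i(f_{i,t},\upsilon^i_{-i,t})>\tau$, set $f_{i,t+1}=(1-\alpha)f_{i,t}+\alpha e_k$ and append $k$ to the history of $i$. Otherwise set $f_{i,t+1}=f_{i,t}$.

## IV. Convergence Above the Threshold

Given a $\delta$-potential $u$, define
$$W(\sigma)=u(\sigma)-\frac{\delta}{2}\sum_{i}\|\sigma_i\|^2 .$$
This function appears only in the analysis. We first bound its change under one update.

**Lemma 1.** Let $\sigma'$ be obtained from $\sigma$ by replacing $\sigma_i$ with $(1-\alpha)\sigma_i+\alpha e_k$, where $0\le\alpha\le1$. Then
$$W(\sigma')-W(\sigma)\ge\alpha\Big[u_i(k,\sigma_{-i})-u_i(\sigma)-\Big(1-\frac1K\Big)\delta\Big]-\delta\alpha^2 .$$

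*Proof.* Averaging (1) over the actions $k'\ne k$ of agent $i$ gives
$$u(k,\sigma_{-i})-u(\sigma)\ge u_i(k,\sigma_{-i})-u_i(\sigma)-\delta\big(1-\sigma_i(k)\big).$$
The change in $u$ is $\alpha$ times the left-hand side. Since $\|e_k-\sigma_i\|^2\le2$, the change in $-\frac\delta2\|\sigma_i\|^2$ is at least $-\alpha\delta\big(\sigma_i(k)-\|\sigma_i\|^2\big)-\delta\alpha^2$. When we add the two changes, the terms in $\sigma_i(k)$ cancel. The remaining first-order loss is $\alpha\delta(1-\|\sigma_i\|^2)$, and $\|\sigma_i\|^2\ge1/K$. ∎

Thus an agent whose gain exceeds $(1-1/K)\delta$ raises $W$ by taking a small step. The next result shows that this survives the delays in the network.

**Theorem 1.** Let $\Gamma$ be a $\delta$-near-potential game with utilities in $[0,1]$ and $0\le\delta\le1$. Suppose Assumption 1 holds, and let $0<\epsilon\le1$. Run Algorithm 1 with
$$\tau=\Big(1-\frac1K\Big)\delta+\frac{3\epsilon}{4},\qquad \alpha=\frac{\epsilon}{8N^2T_B},$$
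and put $M=96N^3T_B/\epsilon^2$. Then $f_t$ is constant for $t\ge(M+1)NT_B$, and its final value lies in $\Delta_{(1-1/K)\delta+\epsilon}$. Each message has $O(M\log K)$ bits.

*Proof.* By Assumption 1, a history reaches every agent within $(N-1)T_B$ steps. Each update moves a frequency by at most $\alpha$ in total variation. Hence $\upsilon^i_{j,t}$ is within $\alpha NT_B$ of both $f_{j,t}$ and $f_{j,t+1}$.

Let $\sigma_i=f_{i,t}$, and let $\sigma_j\in\{f_{j,t},f_{j,t+1}\}$ for $j\ne i$. The product distributions $\upsilon^i_{-i,t}$ and $\sigma_{-i}$ are within $\alpha N^2T_B$ in total variation. So, for every action $k$, the gain estimated by agent $i$ differs from $u_i(k,\sigma_{-i})-u_i(\sigma)$ by at most $2\alpha N^2T_B=\epsilon/4$.

Apply the updates of step $t$ one agent at a time. Each updating agent has a true gain above $(1-1/K)\delta+\epsilon/2$ at the intermediate profile. By Lemma 1, its update raises $W$ by at least $\alpha\epsilon/2-\alpha^2\ge\alpha\epsilon/4$. A unilateral change of action moves $u$ by at most $2$, so the range of $W$ has length at most $3N$. The total number of updates is therefore at most $12N/(\alpha\epsilon)=M$. This also bounds the total length of the histories in a message.

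Among the first $\lfloor M\rfloor+1$ windows of $NT_B$ steps, one contains no update. At the last step of that window all copies are exact and every regret is at most $\tau$. No agent updates afterwards. ∎

The final profile is itself an approximate equilibrium, so it belongs to $C_{(1-1/K)\delta+\epsilon}(u)$ for every $u$. We next show that the constant cannot be lowered.

## V. A Lower Bound Below the Threshold

### A. Preliminaries

**Definition 3 (Protocol).** In a *$(t,b)$-protocol*, each agent knows its own utility function, and all agents share random bits. In each of $t$ steps, every agent sends $b$ bits to every other agent. Each agent then outputs its own mixed strategy. Local computation is unrestricted.

This model covers every network sequence that is fixed in advance. It also covers DFP with pure best responses and known weights and initial copies. For DFP we may take $b=\lceil\log_2K\rceil$, since all copies can be recomputed from past actions.

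Fix $K\ge2$ and $0\le c<1-1/K$, and set
$$\gamma=\tfrac18\big(1-1/K-c\big).$$
Let $\ell$ be a sufficiently large integer and $T=2^\ell-1$. Implicit constants depend only on $K$ and $c$.

**Chains.** A *label* is a pair $(m,z)$ with *index* $m\in\{1,\dots,T\}$ and *key* $z\in\{0,1\}^{2\ell}$. Let $\mathcal V$ be the set of labels. A *chain* consists of a bit $\beta$ and labels $v_m=(m,z_m)$ for $1\le m\le T$, where $z_1$ is the zero string. We put $v_{T+1}=v_T$.

A chain assigns to each label $v$ a *record* $R(v)$ of $r=3\ell(\ell+1)+2$ bits. Labels off the chain have the zero record. The record of $v_m$ consists of:

- a flag equal to $1$;
- fields numbered $k=0,\dots,\ell$, where field $k$ holds $v_{m'}$ for $m'=2^k\lfloor(m+1)/2^k\rfloor$, or zeros if $m'=0$;
- a last bit, equal to $\beta$ if $m=T$ and to $0$ otherwise.

We split the records between two parties using the lifting theorem of Göös, Pitassi and Watson [13, Theorem 1 and Section 2], which states the following. Let $F$ be a partial Boolean function of $n_0$ bits. For each input bit, give Bob a string of length $n_0^{256}$ and give Alice a position in that string, which holds the bit. Then the randomized communication complexity of $F$ is $\Theta(\log n_0)$ times its randomized query complexity. Both are taken with error $1/3$, and randomness may be shared.

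We take $n_0=r|\mathcal V|$ and group the bits by record. For each label $v$, Alice holds a *pointer* $x_v\in\mathcal P=\{1,\dots,n_0^{256}\}^r$. Bob holds a map $y_v:\mathcal P\to\{0,1\}^r$, and
$$R(v)=y_v(x_v).$$
The inputs are promised to describe a chain. Note that $\ell^3\le\ln|\mathcal P|=O(\ell^3)$.

**Lemma 2.** An algorithm that outputs $\beta$ with probability at least $2/3$ on every chain reads at least $T$ records in the worst case. Alice and Bob need $\Omega(T)$ bits of communication for the same task.

*Proof.* Choose $\beta,z_2,\dots,z_T$ independently and uniformly, and fix a deterministic algorithm that makes fewer than $T$ queries. Consider a modified run in which query number $q$ is answered by zeros if its index exceeds $q$, and truthfully otherwise.

In this run, the answer to query $q$ is determined by $z_1,\dots,z_{q+1}$. Thus query $q$ itself is determined by $z_1,\dots,z_q$. If its index exceeds $q$, it lies on the chain with probability $2^{-2\ell}$. The modified run therefore differs from the true run with probability at most $2^{-\ell}$. Since the modified run is independent of $\beta$, the algorithm succeeds with probability at most $1/2+2^{-\ell}<2/3$. Averaging extends this to randomized algorithms, and the lifting theorem gives the second claim. ∎

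**Pivots.** Let $I\subseteq\{1,\dots,2^\ell\}$ be a nonempty interval of integers. Its *level* $\operatorname{lev}(I)\in\{0,\dots,\ell\}$ is the largest $k$ such that $I$ contains a multiple of $2^k$. This multiple is unique, because one of any two consecutive multiples of $2^k$ is a multiple of $2^{k+1}$. We call it the *pivot* $\operatorname{piv}(I)$. Uniqueness gives
$$\operatorname{piv}(I)=2^k\lfloor(\max I)/2^k\rfloor\quad\text{for }k=\operatorname{lev}(I), \tag{2}$$
$$I\subseteq I'\subseteq I''\ \text{ and }\ \operatorname{lev}(I)=\operatorname{lev}(I'')\ \Longrightarrow\ \operatorname{piv}(I')=\operatorname{piv}(I). \tag{3}$$

### B. Construction of the games

We construct games at distance $1$ from the potential games and rescale them at the end. Set
$$G=\ell+1,\qquad \rho=\frac{\gamma}{2G},\qquad L=\lceil2/\gamma^2\rceil,$$
$$w=\big\lceil64L^2\ln(|\mathcal V||\mathcal P|)\big\rceil,\qquad n'=8Lw,\qquad n=\lceil48n'/\gamma^2\rceil .$$
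Then $w\ge\ell^3$, and $w$, $n'$ and $n$ are all $\Theta(\ell^3)$.

There are $G$ *blocks*, each with $n$ *leaders* and $n'$ *followers*. Leaders are rewarded for encoding a label further along the chain than those they already encode. Followers are rewarded for announcing the pointers of the labels that their leaders encode.

Lemma 6 in the Appendix provides two codes, which we fix independently of the chain.

- Each label $v$ has a word $E(v)\in\mathcal A^n$. Distinct words agree in at most $(1/K+\gamma^2/2)n$ positions.
- Each pair $(v,p)\in\mathcal V\times\mathcal P$ has a set $S(v,p)\subseteq\{1,\dots,n'\}$ of size $w$. The sets of distinct pairs share at most $w/(4L)$ elements.

Let $\sigma_{g,j}$ be the strategy of leader $j$ in block $g$. The *score* of label $v$ in block $g$ is
$$s_{g,v}(\sigma)=\frac1n\sum_{j=1}^n\sigma_{g,j}(E_j(v))-\frac1K .$$
The same formula defines $s_{g,v}(a)$ at a pure profile $a$. By Lemma 7 in the Appendix, at any profile,
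$$\text{each block has at most $L$ labels with score at least $\gamma$.} \tag{4}$$

**Followers.** Let $\chi(s)=\min\{1,\max\{0,s/\gamma-2\}\}$. This function is $0$ for $s\le2\gamma$, is $1$ for $s\ge3\gamma$, and is $(1/\gamma)$-Lipschitz. For follower $k$ of block $g$, put
$$\pi_{g,k}(a)=\max\big\{\chi(s_{g,v}(a)):\ v\in\mathcal V,\ k\in S(v,x_v)\big\},$$
where an empty maximum is $0$. A follower is *on* if it plays action $1$, and *off* otherwise. Its utility $u_{g,k}(a)$ is $16\pi_{g,k}(a)$ when on and $16(1-\pi_{g,k}(a))$ when off. These utilities use only Alice's input.

**Leaders.** Fix a pure profile $a$. Block $g$ *announces* $(v,p)$ if at least $5w/8$ of its followers in $S(v,p)$ are on. If it announces $(v,p)$ for exactly one $p$, put $\hat R_g(v)=y_v(p)$. Otherwise let $\hat R_g(v)$ be the zero record.

Let $h(\theta)$ be the largest index of a label $v$ such that, for some block $g$, we have $s_{g,v}(a)\ge\theta$ and $\hat R_g(v)$ has flag $1$. Put $h(\theta)=0$ if there is no such label. For $g=1,\dots,G$, let $d_g=(2g-1)\rho$ and
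$$I_g=\{h(5\gamma+d_g)+1,\ \dots,\ h(5\gamma-d_g)+1\}.$$

The *target* of block $g$ is defined as follows. Take the first pair $(g',v)$, in a fixed order, that attains $h(5\gamma-d_g)$. The target is the label in field $\operatorname{lev}(I_g)$ of $\hat R_{g'}(v)$. If there is no such pair, or the field does not hold a label, the target is $v_1$.

Leader $j$ of block $g$ receives $1-\gamma$ if its action equals $E_j(v^*)$, where $v^*$ is the target of its block. Otherwise it receives $0$. These utilities use only Bob's input.

**Other agents.** Two further agents play matching pennies. The first receives $1$ if both or neither of them play action $1$, and $0$ otherwise. The second receives one minus this amount. We may also add any number of agents with zero utility.

Finally, define
$$u(a)=\sum_{g,k}u_{g,k}(a)+32n'\sum_g\chi\big(s_{g,v_T}(a)\big). \tag{5}$$

**Lemma 3.** The game has utilities in $[0,16]$ and distance exactly $1$ from the potential games. The function $u$ is a closest potential.

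*Proof.* The range of the utilities is clear. A follower's action affects only its own term in (5), so (1) holds for followers with no error.

A change of action by a leader affects only the scores of its own block, each by at most $1/n$. It therefore changes $u$ by at most $48n'/(\gamma n)\le\gamma$. The leader's own utility changes by at most $1-\gamma$, so (1) holds with $\delta=1$. The other agents do not affect $u$, and their utilities lie in $[0,1]$.

Along the four-step improvement cycle of matching pennies, the deviating agents gain $4$ in total. The increments of any function along this cycle sum to zero. Hence the distance is at least $1$. ∎

### C. Equilibria and communication

Given a mixed profile $\sigma$, call a pure profile $a$ *typical* if:

- **(P1)** $|s_{g,v}(a)-s_{g,v}(\sigma)|\le\rho$ for all $g$ and $v$;
- **(P2)** at $a$ we have $\hat R_g(v)=R(v)$ whenever $s_{g,v}(\sigma)\ge4\gamma$.

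Put $\eta=\gamma/2$, so that $\eta\le1/16$.

**Lemma 4.** Draw $a$ from $\sigma$. For every $\sigma$, (P1) holds with probability at least $1-\eta$. If $\sigma\in\Delta_c$, then with probability at least $1-\eta$ the profile $a$ is typical and remains typical when any one leader changes its action.

*Proof.* By Hoeffding's inequality, a given score deviates from its mean by more than $\rho/2$ with probability at most $2e^{-n\rho^2/2}$. We have $n\rho^2/2\ge48w/G^2\ge12\ell$, and there are at most $G2^{3\ell}$ scores. So all deviations are at most $\rho/2$ with probability $1-o(1)$. Since $1/n\le\rho/2$, (P1) then holds even after one leader changes its action.

Now let $\sigma\in\Delta_c$ and fix a block $g$. Put $U=\{v:s_{g,v}(\sigma)\ge\gamma\}$, so that $|U|\le L$ by (4). We consider two kinds of followers $k$ in this block.

- Suppose $k\in S(v,x_v)$ for some $v$ with $s_{g,v}(\sigma)\ge4\gamma$. Then (P1) implies $\pi_{g,k}(a)=1$. In expectation, being on is better than being off by at least $16(1-2\eta)\ge8$. The follower's regret is less than $1$, so it is off with probability at most $1/8$.
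- Suppose $k\notin\bigcup_{v\in U}S(v,x_v)$. Then (P1) implies $\pi_{g,k}(a)=0$. By the same argument, the follower is on with probability at most $1/8$.

Let $s_{g,v}(\sigma)\ge4\gamma$. The expected number of followers in $S(v,x_v)$ that are on is at least $7w/8$. For $p\ne x_v$, at most $L\cdot w/(4L)=w/4$ members of $S(v,p)$ are not of the second kind. So the expected number of followers in $S(v,p)$ that are on is at most $3w/8$.

Followers act independently. Each of these counts therefore falls on the wrong side of $5w/8$ with probability at most $e^{-w/8}$. A union bound over at most $G|\mathcal V||\mathcal P|$ counts shows that (P2) holds with probability $1-o(1)$. Finally, (P2) does not depend on the leaders' actions. ∎

The next lemma is the main step. An approximate equilibrium may give many chain labels intermediate scores, and it may use them to make a block's target random. The pivot rule ensures that this cannot happen in all blocks at once.

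**Lemma 5.** If $\sigma\in\Delta_c$, then $s_{g,v_T}(\sigma)\ge6\gamma$ for every block $g$.

*Proof.* Let $\bar h(\theta)$ be the largest $m\le T$ with $\max_g s_{g,v_m}(\sigma)\ge\theta$, or $0$ if there is none. For $0\le d\le\gamma$, put
$$J(d)=\{\bar h(5\gamma+d)+1,\ \dots,\ \bar h(5\gamma-d)+1\}.$$
These intervals are nonempty and grow with $d$.

Let $a$ be typical and let $\theta\ge4\gamma+\rho$. If $s_{g,v}(a)\ge\theta$, then $s_{g,v}(\sigma)\ge4\gamma$ by (P1), and so $\hat R_g(v)=R(v)$ by (P2). It follows that
$$\bar h(\theta+\rho)\le h(\theta)\le\bar h(\theta-\rho).$$
Since $d_g\le\gamma-\rho$, this applies to both endpoints of $I_g$ and gives
$$J\big((2g-2)\rho\big)\subseteq I_g\subseteq J(2g\rho). \tag{6}$$
Moreover, the record used to define the target of block $g$ is a true record. By (2), the target is $v_{\operatorname{piv}(I_g)}$. This also holds when $h(5\gamma-d_g)=0$, since then $I_g=\{1\}$.

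Call block $g$ *settled* if the two outer intervals in (6) have the same level. By (3), a settled block has the same target $v_m$ at every typical profile, where $m=\operatorname{piv}\big(J((2g-2)\rho)\big)$.

Consider leader $j$ of a settled block. By Lemma 4, switching to $E_j(v_m)$ earns at least $(1-\gamma)(1-\eta)$. Its present utility is at most $(1-\gamma)\big(\sigma_{g,j}(E_j(v_m))+\eta\big)$. Its regret is at most $c$, and $c\le1-\gamma$, so
$$\sigma_{g,j}(E_j(v_m))\ge1-2\eta-\frac{c}{1-\gamma}\ge1-c-2\gamma=\frac1K+6\gamma .$$
Averaging over $j$, we conclude that
$$s_{g,v_m}(\sigma)\ge6\gamma\quad\text{for every settled block $g$ and its target $v_m$.} \tag{7}$$

The levels of $J(0),J(2\rho),\dots,J(2G\rho)$ form a nondecreasing sequence of $\ell+2$ numbers in $\{0,\dots,\ell\}$. Two consecutive levels are equal, so some block $g$ is settled. Its pivot $m$ lies in $J((2g-2)\rho)$, and hence $m\ge\bar h(6\gamma)+1$. If $m\le T$, then (7) gives $\bar h(6\gamma)\ge m$, a contradiction.

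Thus $m=T+1$ and the target is $v_T$. Now (7) gives $\bar h(6\gamma)=T$, so $J(d)=\{T+1\}$ for all $d\in[0,\gamma]$. Every block is therefore settled with target $v_T$, and (7) completes the proof. ∎

Every $c$-NE thus places the last label of the chain on a short list. We turn this into a bound on communication.

**Theorem 2.** Fix $K\ge2$ and $0\le c<1-1/K$. There are $\kappa>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $0<\delta\le1/16$. There is a family of pairs $(\Gamma,u)$ in which:

- $\Gamma$ has $N$ agents, $K$ actions per agent and utilities in $[0,1]$;
- $\Gamma$ has distance exactly $\delta$ from the potential games, and $u$ is a closest potential.

If a $(t,b)$-protocol outputs a profile in $C_{c\delta}(u)$ with probability at least $2/3$ for every pair in the family, then
$$tb\ge2^{\kappa N^{1/4}}.$$
In particular, this bound holds for protocols that output a $c\delta$-NE with probability at least $2/3$.

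*Proof.* The construction uses $G(n+n')+2=\Theta(\ell^4)$ agents. Take the largest $\ell$ for which this number is at most $N$, and add agents with zero utility. Then $\ell=\Theta(N^{1/4})$. Multiply all utilities and $u$ by $\delta$. By Lemma 3, the resulting pairs have the stated properties. We argue in the unscaled game, where the target set is $C_c(u)$.

If $\sigma\in\Delta_c$, then Lemma 5 and (P1) give
$$u(\sigma)\ge32n'G(1-\eta)\ge30n'G.$$
If instead $\sigma$ is any profile with $s_{g,v_T}(\sigma)<\gamma$ for all $g$, then (P1) gives
$$u(\sigma)\le16n'G+32n'G\eta\le18n'G.$$
So every $\sigma\in C_c(u)$ gives $v_T$ a score of at least $\gamma$ in some block.

Alice and Bob now simulate the protocol. Alice runs the followers and Bob runs all other agents, at a cost of at most $N^2tb$ bits. Bob then knows the leaders' output strategies. He sends Alice the labels that have score at least $\gamma$ in some block. By (4), there are at most $GL$ of them. Alice returns their pointers, and this exchange takes $O(\ell^4)$ bits.

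Bob evaluates the records of these labels. With probability at least $2/3$, one of the labels has index $T$ and flag $1$, and its record contains $\beta$. Lemma 2 now gives $N^2tb+O(\ell^4)=\Omega(2^\ell)$, which proves the claim. ∎

Closest potentials need not be unique. The statement about $C_{c\delta}(u)$ concerns the potential (5), which any guarantee valid for all closest potentials, such as that of [1], must cover. The statement about $c\delta$-NE does not depend on this choice.

The followers serve only to pass Alice's data to the leaders. Removing them yields a query bound for general games.

**Corollary 1.** Fix $K\ge2$ and $0\le c<1-1/K$. Suppose a randomized algorithm finds a $c$-NE with probability at least $2/3$ in every game with $N$ agents, $K$ actions per agent and utilities in $[0,1]$. Suppose it accesses the game only by querying the utilities at pure profiles. Then it makes $2^{\Omega(N^{1/4})}$ queries in the worst case.

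*Proof.* Keep only the leaders and the agents with zero utility, and define $\hat R_g(v)=R(v)$. The utilities lie in $[0,1]$ and (P2) always holds, so Lemmas 4 and 5 remain valid. By (4), a query can be answered by reading at most $GL$ records. Reading at most $GL$ more records recovers $\beta$ from a $c$-NE. Lemma 2 shows that the number $Q$ of queries satisfies $(Q+1)GL\ge T$. ∎

Uniform play is a $(1-1/K)$-NE of every such game, since each agent puts probability $1/K$ on a best response. Hence the range of $c$ in Corollary 1 is optimal.

**Remark 1.** Any two games with the same agents and actions, and with utilities in $[0,1]$, have a common $1/2$-NE. Indeed, Kakutani's theorem gives a profile in which each agent plays an equal mixture of a best response in the first game and a best response in the second. So for $c\ge1/2$, which our results allow when $K\ge3$, a $c$-NE alone cannot be relied on to reveal even one bit about such a game. This is why our reduction decodes a list of candidates and checks them afterwards. It is also why the followers need the potential structure. Their incentives are large compared with $\delta$, so they announce pointers reliably, yet those incentives add little to the distance from a potential game.

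## VI. Conclusion

For a fixed number $K$ of actions, we showed that $(1-1/K)\delta$ separates the accuracies that decentralized agents can reach with polynomial communication from those they cannot. Above this value, gated DFP succeeds on networks that are connected over bounded windows. Below it by a constant factor, and for $0<\delta\le1/16$, even a complete network must carry $2^{\Omega(N^{1/4})}$ bits in the worst case. We do not settle the boundary case $c=1-1/K$, and we do not know whether the lower bound can be raised to $2^{\Omega(N)}$ throughout the range $c<1-1/K$.

## Appendix

Both lemmas below are standard. We include proofs for completeness.

**Lemma 6.** The words $E(v)$ and the sets $S(v,p)$ of Section V-B exist.

*Proof.* Let $X$ be a finite set, let $\xi>0$, and let $m\ge\xi^{-2}\ln|X|$. Assign independent uniform words in $\{1,\dots,q\}^m$ to the elements of $X$. By Hoeffding's inequality, two given words agree in more than $(1/q+\xi)m$ positions with probability at most $e^{-2m\xi^2}\le|X|^{-2}$. By a union bound, some assignment has no such pair.

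For $E$, take $X=\mathcal V$, $q=K$, $\xi=\gamma^2/2$ and $m=n$, which is admissible for large $\ell$. For $S$, take $X=\mathcal V\times\mathcal P$, $q=8L$, $\xi=1/(8L)$ and $m=w$. Identify $\{1,\dots,n'\}$ with $\{1,\dots,w\}\times\{1,\dots,8L\}$, and let $S(v,p)$ be the graph of the word assigned to $(v,p)$. ∎

**Lemma 7 (Johnson bound).** For every profile $\sigma$ and block $g$, at most $2/\gamma^2$ labels satisfy $s_{g,v}(\sigma)\ge\gamma$.

*Proof.* In $\mathbb R^{nK}$, define
$$\phi_v=n^{-1/2}\big(e_{E_j(v)}-\mathbf 1/K\big)_{j\le n},\qquad \psi=n^{-1/2}(\sigma_{g,j})_{j\le n}.$$
Both vectors have norm at most $1$, and $\langle\phi_v,\psi\rangle=s_{g,v}(\sigma)$. For $v\ne v'$, the product $\langle\phi_v,\phi_{v'}\rangle$ equals the fraction of positions where the two words agree, minus $1/K$. It is therefore at most $\gamma^2/2$. If $q$ labels have score at least $\gamma$, then summing their vectors and applying the Cauchy–Schwarz inequality gives
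$$q^2\gamma^2\le\Big\|\sum\phi_v\Big\|^2\le q+q^2\gamma^2/2 .$$
Hence $q\le2/\gamma^2$. ∎
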